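# RATIONAL LOCKING AND A SHARP DIOPHANTINE THRESHOLD FOR THE TWO-SAMPLE GEHAN ESTIMATOR WITH PERIODIC EXAMINATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper determines how often subjects must be examined for the partly interval-censored Gehan estimator to behave as it does with complete data. We consider a two-arm accelerated failure time model whose baseline density is smooth, positive and tends to zero at the origin. Each subject is either observed exactly or examined at times $h,2h,\ldots$ until failure. The answer depends on the arithmetic of the acceleration factor $\theta_0$. For spacings $h_n\to0$ satisfying a monotonicity condition, the complete-data normal limit holds if and only if $h_n$ is of smaller order than $\min_{b\ge1}\max(bn^{-1/2},\|b\theta_0\|)$, where $b$ is an integer and $\|\cdot\|$ is the distance to the nearest integer. This threshold has order $n^{-1/2}$ for rational $\theta_0$ and $n^{-1/4}$ for $\theta_0=\sqrt2$. With $h_n=n^{-1/4}(\log n)^{-\alpha}$ and almost every $\theta_0$, the limit holds when $\alpha>1/2$, and root-$n$ consistency fails otherwise. For fixed $h$, the limit of the estimator is a devil's staircase in the true parameter, with a plateau at every rational value. A convex modification attains the complete-data limit for every $\theta_0$ whenever $nh_n^4\to0$.

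*Key words and phrases:* Accelerated failure time, continued fractions, Gehan statistic, grouped data, interval-censoring.

## 1. Introduction

In many clinical studies, an event such as tumor progression can be detected only at examinations fixed by the protocol. Some failure times are then bracketed by consecutive visits while others are recorded exactly, which gives partly interval-censored (PIC) data. For example, in the colorectal cancer trial analyzed by Choi, Choi and Bandyopadhyay (2025), assessments were eight weeks apart and 52 of the 855 failure times were exact. Such schedules are known to affect estimates of median progression-free survival (Panageas et al., 2007).

Covariate effects on such an endpoint can be described by the accelerated failure time (AFT) model
$$\log T_i=\beta_0'X_i+\varepsilon_i,\qquad(i=1,\ldots,n),\tag{1.1}$$
where the errors are independent with a common unknown law. With two arms, $X_i\in\{0,1\}$, treatment multiplies the failure time by the acceleration factor $\theta_0=e^{\beta_0}$. For complete data, the classical rank estimator is that of Hodges and Lehmann (1963). Under right-censoring, Gehan's weight leads to a convex criterion (Fygenson and Ritov, 1994; Jin et al., 2003).

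For PIC data, Gao, Zeng and Lin (2017) developed a Buckley–James estimator. Choi et al. (2025) used the pairwise comparisons of Gehan (1965) to obtain a convex criterion that needs no estimate of the error law, and Seon et al. (2026) smoothed and penalized it. Choi et al. state consistency and asymptotic normality under a smoothness condition on the law of the examination times, and their simulations use random gaps between visits. To our knowledge, the behavior of their estimator under a common periodic schedule has not been studied.

Gridded examination times have received more attention in one-sample problems. Maathuis and Hudgens (2011) treated discrete and grouped observation times. The closest work to ours is that of Tang, Banerjee and Kosorok (2012). For current status data on a grid with spacing of order $n^{-\gamma}$, they showed that the limit law of the nonparametric maximum likelihood estimator changes at $\gamma=1/3$. Rational approximation has also appeared in boxcar deconvolution (Johnstone and Raimondo, 2004) and in Edgeworth expansions for sums of lattice means (Decrouez and Hall, 2013). In those two problems, the number being approximated is a known feature of the design.

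In this article, we ask how short the examination period must be for the two-arm Gehan estimator to have its complete-data limit. Assuming a smooth baseline density that vanishes at zero, follow-up until failure and a regularly shrinking period, we give a necessary and sufficient condition. No single critical exponent exists, because the threshold is set by rational approximations to the *unknown parameter*. We also describe the limit for a fixed period, derive the non-normal law near a rational value, and give a convex modification that removes the arithmetic effect. Our analysis reduces the problem to weighted versions of the sawtooth sums studied by Hardy and Littlewood (1922). The number-theoretic tools are classical.

Section 2 explains the mechanism with a small example. Section 3 gives the results, Section 4 illustrates their size for an eight-week schedule, and Section 5 concludes. Proofs are in the Supplementary Material at the end of the paper.

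## 2. Motivation

Suppose that visits take place at times $1,2,3,\ldots$. Let the control brackets be $(1,2],(2,3],(3,4]$, and the treated brackets be $(2,3],(2,3],(3,4]$. Thus one of the three failures occurs a whole period later under treatment.

To assess a candidate $\theta$, Gehan's method divides the treated brackets by $\theta$. It counts the pairs in which the treated subject certainly fails first, and subtracts the pairs in which the control subject certainly does. This difference is $-4$ just below $\theta=1$ and $+1$ just above it. The estimate is therefore exactly 1. The jump arises because five pairs of brackets touch at $\theta=1$.

Touching is not confined to $\theta=1$. At $\theta=3/2$, every second control visit coincides with every third rescaled treated visit. At a reduced fraction $a/b$, every $b$th control visit is matched in this way. When the period $h$ is short, the proportion of touching pairs has order $h/b$, however large the sample is. Every rational number can thus capture the estimator, a phenomenon that we call *locking*.

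## 3. Main Results

### 3.1 PIC rank regression with periodic examinations

Let $\Delta_i=1$ if $T_i$ is observed exactly, in which case $U_i=V_i=T_i$. Otherwise, we observe the bracket with endpoints $V_i=h\lceil T_i/h\rceil$ and $U_i=V_i-h$. Write $u_i(\beta)=\log U_i-\beta'X_i$ and $v_i(\beta)=\log V_i-\beta'X_i$, with $\log0=-\infty$. Up to normalization, the criterion of Choi et al. (2025) is
$$L_n(\beta)=\sum_{i=1}^n\sum_{j=1}^n\{u_j(\beta)-v_i(\beta)\}_+.\tag{3.1}$$

Until Section 3.4, there are two arms, of fixed sizes $n_0$ and $n_1$. Let $\hat\beta$ be any minimizer of (3.1), and put $\theta=e^\beta$ and $\hat\theta=e^{\hat\beta}$. The right derivative of $L_n/(n_0n_1)$ with respect to $\beta$ is the nondecreasing function
$$S_n(\theta)=\frac1{n_0n_1}\sum_{i:X_i=0}\ \sum_{j:X_j=1}\{I(V_j\le\theta U_i)-I(U_j>\theta V_i)\}.\tag{3.2}$$
Hence $\hat\theta$ is a median of the ratios $U_j/V_i$ and $V_j/U_i$, and
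$$\{S_n(\theta)>0\}\subset\{\hat\theta\le\theta\}\subset\{S_n(\theta)\ge0\}.\tag{3.3}$$

### 3.2 Asymptotic properties

We use the following conditions.

**(C1)** Subjects are independent and $n_1/n\to\rho\in(0,1)$. In arm $x$, $\Delta$ is independent of $T$, and $P(\Delta=1)=p_x$ for a fixed $p_x\in[0,1)$.

**(C2)** The density $f$ of $e^\varepsilon$ is positive and twice continuously differentiable on $(0,\infty)$. For some $C<\infty$ and $\eta\in(0,1/2)$,
$$t^j|f^{(j)}(t)|\le C\min(t^\eta,t^{-2}),\qquad(j=0,1,2).$$

**(C3)** The period $h=h_n$ tends to zero, and each of the sequences $nh_n^2$ and $nh_n^4$ is eventually monotone.

Condition (C1) allows data with no exact observations. Condition (C2) covers all lognormal laws, and the Weibull, gamma and log-logistic laws with shape greater than one. Condition (C3) holds for $h_n=n^{-\gamma}(\log n)^{-\alpha}$ with any $\gamma>0$ and real $\alpha$.

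Let $\kappa=(1-p_0)(1-p_1)$ be the probability that both members of a between-arm pair are censored. With $g$ denoting the density of $\varepsilon$, define
$$A=2\int g^2=2\int_0^\infty tf^2(t)\,dt,\qquad \omega^2=\frac1{3\rho(1-\rho)},\qquad\sigma=\omega/A.$$
We first keep the period fixed. Lebesgue measure is written $|\cdot|$.

**Theorem 1.** *Under (C1)–(C2) with $h$ fixed, $\hat\beta\to B_h(\beta_0)$ almost surely, where $B_h$ is a continuous nondecreasing map of $\mathbb R$ onto $\mathbb R$ with the following properties.*

*(a) The set $\{\beta_0:B_h(\beta_0)=\log r\}$ is an interval of positive length if and only if $r$ is rational. For $\beta_0$ in its interior, $P(\hat\theta\ne r)\le2e^{-cn}$ for some $c>0$. The union $\mathcal L_h$ of these plateaus is dense.*

*(b) If $\kappa=1$, almost every $\beta_0$ lies in $\mathcal L_h$. In general, $|\mathcal L_h\cap\mathcal I|\to\kappa|\mathcal I|$ as $h\to0$, for every bounded interval $\mathcal I$.*

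Thus $B_h$ is a devil's staircase, and the values of $\beta_0$ at which $\hat\beta$ is consistent form a nowhere dense set. A shorter period narrows the plateaus, but in the limit they still cover the fraction $\kappa$ of every interval.

We next fix $\beta_0$ and let the period shrink. The complete-data limit of Hodges and Lehmann (1963) is
$$n^{1/2}(\hat\beta-\beta_0)\to N(0,\sigma^2)\quad\text{in distribution}.\tag{3.4}$$
Let $\|x\|$ be the distance from $x$ to the nearest integer, and define the *critical period*
$$h_n^*=\min_{b=1,2,\ldots}\max\big(bn^{-1/2},\ \|b\theta_0\|\big).$$
Dirichlet's approximation theorem gives an integer $1\le b\le n^{1/4}$ with $\|b\theta_0\|\le n^{-1/4}$. Therefore
$$n^{-1/2}\le h_n^*\le n^{-1/4}.\tag{3.5}$$

**Theorem 2.** *Under (C1)–(C3), the limit (3.4) holds if and only if $h_n/h_n^*\to0$.*

The criterion has a simple reading. A fraction $a/b$ disturbs the estimator when its jump, of order $h/b$, is comparable to or larger than both the sampling error $n^{-1/2}$ and the distance $|\theta_0-a/b|$. The critical period is the smallest $h$ at which some fraction meets both requirements.

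Well above the threshold, the rate of convergence is usually lost too. Recall that $\theta_0$ is *badly approximable* if $\inf_{b\ge1}b\|b\theta_0\|>0$. Such numbers include the quadratic irrationals and form a null set.

**Theorem 3.** *Under (C1)–(C3), suppose that $\theta_0$ is irrational and not badly approximable, and that $\limsup h_n/h_n^*=\infty$. Then, along a subsequence of sample sizes, there are nonrandom rationals $r_n$ such that*
$$P(\hat\theta=r_n)\to1\qquad\text{and}\qquad n^{1/2}|r_n-\theta_0|\to\infty.$$

The *irrationality exponent* $\mu\in[2,\infty]$ of an irrational $\theta_0$ is the supremum of those $\mu'$ for which $\|b\theta_0\|<b^{1-\mu'}$ for infinitely many $b$.

**Corollary 1.** *Assume (C1)–(C3).*

*(a) If $\theta_0$ is rational, (3.4) holds if and only if $nh_n^2\to0$.*

*(b) If $\theta_0$ is badly approximable, (3.4) holds if and only if $nh_n^4\to0$.*

*(c) Let $\theta_0$ be irrational with exponent $\mu$, and let $h_n=n^{-\gamma}$. Then (3.4) holds if $\gamma>(1-1/\mu)/2$, and fails if $\gamma<(1-1/\mu)/2$.*

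*(d) Let $h_n=n^{-1/4}(\log n)^{-\alpha}$. If $\alpha>1/2$, (3.4) holds for almost every $\theta_0$. If $\alpha\le1/2$, then for almost every $\theta_0$ the estimator is not root-$n$ consistent.*

The null value $\theta_0=1$ therefore belongs to the most demanding case. The next result gives the law near any rational value at the critical period. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Assume (C1)–(C2), and let $r=a/b>0$ be a reduced fraction. Suppose that $n^{1/2}h_n\to\tau\in(0,\infty)$ and $\beta_0=\log r+\zeta n^{-1/2}$ for a fixed $\zeta$. Then, for every $z$,*
$$P\{n^{1/2}(\hat\beta-\log r)\le z\}\to\Phi\Big\{\frac{H(z)-A\zeta}{\omega}\Big\},$$
*where*
$$H(z)=(1-\kappa)Az+\frac{2\kappa\tau}{a}\int_0^\infty\Big(\Big\lfloor\frac{azt}{\tau}\Big\rfloor+\frac12\Big)f^2(t)\,dt.$$

At zero, $H$ jumps from $-H(0)$ to $H(0)=\kappa\tau a^{-1}\int f^2$. The limit thus has an atom, as for the lasso (Knight and Fu, 2000), although no penalty was imposed.

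### 3.3 A modified rank estimator

The jumps come only from pairs of censored subjects. For each such pair, with $i$ in the control arm and $j$ in the treated arm, replace its two terms in (3.1) by
$$\frac1{h^2}\int_{U_i}^{V_i}\int_{U_j}^{V_j}|\log y-\log x-\beta|\,dy\,dx.$$
The resulting criterion is convex and has no tuning parameter. Denote a minimizer by $\tilde\beta$. Averaging over uniform positions within a cell is a familiar device for discrete data; see Machado and Santos Silva (2005).

**Theorem 5.** *Under (C1)–(C2), if $nh_n^4\to0$, then $n^{1/2}(\tilde\beta-\beta_0)\to N(0,\sigma^2)$ in distribution, uniformly for $\beta_0$ in compact sets.*

By (3.5), $\tilde\beta$ tolerates at every $\theta_0$ the longest periods that $\hat\beta$ tolerates at any $\theta_0$. The extra visits demanded in Corollary 1(a) are therefore a cost of the Gehan criterion, and are not forced by the data.

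### 3.4 Extension to general covariates

Locking at the null value does not require two arms, equal spacing or unlimited follow-up.

**Proposition 1.** *In model (1.1), let $(X_i,\varepsilon_i,\Delta_i)$ be i.i.d., with the three components independent. Suppose that $X$ is a bounded vector with nonsingular covariance, $\varepsilon$ has a positive density, and $P(\Delta=0)>0$. Let the subjects with $\Delta=0$ share fixed examination times $0<W_1<\cdots<W_K$, where $K\ge1$, with right-censoring after $W_K$. Then, for every $\beta_0$ in some neighborhood of zero, almost surely $0$ is the unique minimizer of (3.1) for all large $n$.*

Condition (C4) of Choi et al. (2025) leaves the dominating measure for the examination times unspecified. Proposition 1 shows that their consistency theorem cannot be read as covering a common fixed schedule.

## 4. Illustration: An Eight-Week Schedule

We evaluate Theorem 4 at $r=1$ for a design of the same size as the colorectal cancer trial. Take $n=855$, $\rho=1/2$, $h=8$ weeks and $p_0=p_1=0.06$. As a hypothetical baseline, take a lognormal law with median 22 weeks and unit variance on the log scale. Then $\int f^2=e^{1/4}/(44\sqrt\pi)$, $A=\pi^{-1/2}$ and $H(0)/\omega\approx2.95$.

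With no treatment effect, the limiting atom at zero has mass $2\Phi(2.95)-1\approx0.997$. The limit has median zero throughout the range
$$|\beta_0|<\kappa hA^{-1}\int f^2\approx0.21.$$
For scale, the unadjusted Gehan estimate of the treatment effect reported by Choi et al. (2025) is 0.231. These figures are asymptotic approximations for an exactly periodic design. They are not a reanalysis of that trial, which had substantial right-censoring and whose recorded visit dates need not lie on a grid.

## 5. Conclusions

Under (C1)–(C3), the examination frequency needed by the two-arm Gehan estimator is determined by how well the acceleration factor can be approximated by fractions. For a fixed period, the estimator locks onto rational values on a dense set of intervals. Averaging the loss within pairs of brackets restores the complete-data limit whenever $nh_n^4\to0$.

Small departures from the schedule have a limited effect. Since $\hat\beta$ is a median of log-ratios, moving every finite log-endpoint by at most $x$ moves the extreme minimizers by at most $2x$.

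Theorems 1–5 do not cover loss to follow-up, clustering, the log-rank weight, or densities such as the exponential that stay positive at zero. We have also not determined whether root-$n$ consistency can survive far above the threshold when $\theta_0$ is badly approximable.

## Supplementary Material

### S1. Preliminary lemmas

Throughout, $\theta$ and $\theta_0$ range over a compact subset of $(0,\infty)$. Positive constants $c,C$ may depend on this set and on the model, and may change from line to line. We take $h\le1$, which for fixed $h$ is a choice of time unit.

Let $F_x$ and $f_x$ be the distribution function and density of $T$ in arm $x$, so that $f_0=f$ and $F_1(t)=F_0(t/\theta_0)$. Put $\pi_{x,k}=F_x(kh)-F_x(kh-h)$ for $k\ge1$. Fractions are always reduced. Conditioning on the censoring indicators gives
$$s(\theta):=ES_n(\theta)=p_0p_1s_{ee}+p_0(1-p_1)s_{ec}+(1-p_0)p_1s_{ce}+\kappa s_{cc}.$$
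The subscripts record whether the control and treated subjects, in that order, are exact or censored.

Hoeffding's (1963) inequality for two-sample $U$-statistics bounds each of $P\{\pm(S_n-s)(\theta)\ge t\}$ by $\exp\{-\min(n_0,n_1)t^2/2\}$. It applies to left limits as well. Since $S_n(r-)<0<S_n(r)$ forces $\hat\theta=r$,
$$s(r-)\le-t<0<t\le s(r)\quad\Longrightarrow\quad P(\hat\theta\ne r)\le2e^{-cnt^2}.\tag{S.1}$$

**Lemma 1.** *(a) The functions $s_{ee},s_{ec},s_{ce}$ vanish at $\theta_0$. Their derivatives with respect to $\beta$ are bounded and jointly continuous in $(\beta,\beta_0)$. These derivatives tend to $A$ when $h\to0$ and $\beta,\beta_0$ tend to a common finite limit.*

*(b) If $h_n\to0$, and $\theta_n$ and the true value tend to a common limit in $(0,\infty)$, then*
$$P(\hat\theta\le\theta_n)=\Phi\{n^{1/2}s(\theta_n)/\omega\}+o(1).$$

*Proof.* (a) Let $G$ be the distribution function of $\varepsilon$, and let $(U^x,V^x)$ be a censored bracket in arm $x$. Then
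$$s_{ce}=E\{G(\log U^0+\beta-\beta_0)+G(\log V^0+\beta-\beta_0)\}-1,$$
$$s_{ec}=1-E\{G(\log U^1-\beta)+G(\log V^1-\beta)\},$$
and $s_{ee}=2EG(\varepsilon+\beta-\beta_0)-1$. The last vanishes at $\beta_0$. So do the first two, because $\sum_k\pi_{x,k}\{F_x(kh-h)+F_x(kh)\}$ telescopes to 1. By (C2), $g$ is bounded and continuous. The remaining assertions follow by differentiation and dominated convergence.

(b) A summand of $S_n(\theta_n)$ is bounded and equals $\operatorname{sgn}(\varepsilon_i-\varepsilon_j)$ with probability tending to one. A two-sample $U$-statistic has variance at most $n_0^{-1}+n_1^{-1}$ times the second moment of its kernel. Hence $n^{1/2}(S_n-s)(\theta_n)$ differs by $o_p(1)$ from the normalized Mann–Whitney statistic of the errors, whose limit is $N(0,\omega^2)$. Now apply (3.3). ∎

**Lemma 2.** *The function $s_{cc}$ increases only by jumps. It has a jump $J(a/b)>0$ at each positive rational and at no other point. Moreover,*
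$$J(a/b)\le Ch^{-2}b^{-4},\qquad\text{and}\qquad J(a/b)\ge ch/b\ \text{ if }bh\le1.$$

*Proof.* Ratios of positive grid points are rational, and (3.2) gives
$$J(a/b)=\sum_{j\ge1}(\pi_{0,jb+1}\pi_{1,ja}+\pi_{0,jb}\pi_{1,ja+1}).$$
The upper bound follows from $\pi_{x,k}\le Ch^{-1}k^{-2}$ and $a\ge cb$. If $bh\le1$, at least $1/(bh)$ indices satisfy $2\le jbh\le4$. For each of them, $\pi_{0,jb}\pi_{1,ja+1}\ge ch^2$, because $f$ is positive and continuous. ∎

Put $\delta=2\eta$, $\psi(x)=x-\lfloor x\rfloor-\frac12$ and $w_\theta(t)=f(t)f_1(\theta t)$. Define
$$R(\theta)=h^2\sum_{k\ge1}w_\theta(kh)\psi(k\theta),\qquad Z_\theta(x)=h\sum_{k\ge1}w_\theta(kh)e^{2\pi\mathrm ikx}.$$
By (C2), $c\le Z_\theta(0)\le C$. Below, $R(r+)=R(r)$, and $R(r-)$ is the left limit.

**Lemma 3.** *Uniformly in $\theta$ and $\theta_0$,*
$$s_{cc}(\theta)=s_{ce}(\theta)-2R(\theta)+O(h^2).\tag{S.2}$$
*For every integer $M\ge0$,*
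$$|R(\theta)|\le\frac{Ch}{M+1}+Ch\sum_{m=1}^M\frac1m\Big(\frac h{\|m\theta\|}\Big)^{1+\delta}.\tag{S.3}$$
*For $r=a/b$,*
$$\Big|R(r\pm)\pm\frac{hZ_r(0)}{2b}\Big|\le Ch\sum_{1\le m\le b/2}\frac1m\Big(\frac h{\|mr\|}\Big)^{1+\delta}.\tag{S.4}$$

*Proof.* Conditioning on the control bracket gives
$$s_{cc}(\theta)+1=\sum_{k\ge1}\{\pi_{0,k+1}F_1(h\lfloor k\theta\rfloor)+\pi_{0,k}F_1(h\lfloor k\theta\rfloor+h)\}.$$
The formula for $s_{ce}+1$ is the same, with both arguments of $F_1$ replaced by $k\theta h$.

Expand $F_1$ to first order at $k\theta h$. Since $f_1$ is bounded and $|f_1'(t)|\le C/t$, the oscillation of $f_1$ within distance $h$ of that point is at most $C/k$. The total remainder is therefore at most
$$Ch\sum_k\frac{\pi_{0,k}+\pi_{0,k+1}}k\le Ch^2\int_0^\infty\frac{f(t)}t\,dt=O(h^2).$$
With $x_k=k\theta-\lfloor k\theta\rfloor$, the linear term is
$$h\sum_kf_1(k\theta h)\{\pi_{0,k}(1-x_k)-\pi_{0,k+1}x_k\}.$$
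Replacing both cell probabilities by $hf(kh)$ changes it by at most $Ch^2\int|f'|$, and yields $-2R(\theta)$. This proves (S.2).

Next, extend $w=w_\theta$ by zero to $t\le0$. It is continuous, and $t^j|w^{(j)}(t)|\le C\min(t^\delta,t^{-4})$ for $t>0$ and $j\le2$. Let $\hat w(y)=\int w(t)e^{2\pi\mathrm iyt}dt$. Integrate by parts once, and then again on $t>1/|y|$. This gives
$$|\hat w(y)|\le\frac C{|y|}\int_0^{1/|y|}|w'|+\frac C{y^2}\Big\{|w'(1/|y|)|+\int_{1/|y|}^\infty|w''|\Big\}\le C|y|^{-1-\delta}.$$
By Poisson summation,
$$|Z_\theta(x)|=\Big|\sum_{j\in\mathbb Z}\hat w\Big(\frac{x-j}h\Big)\Big|\le C\Big(\frac h{\|x\|}\Big)^{1+\delta}.\tag{S.5}$$

For each $M$, there are trigonometric polynomials $\psi^-\le\psi\le\psi^+$ of degree at most $M$, with constant terms $\pm1/(2M+2)$ and $m$th coefficients at most $C/|m|$ in modulus (Vaaler, 1985). As $w\ge0$, substituting these for $\psi$ and using (S.5) proves (S.3).

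Finally, for integers $k$ we have the finite Fourier expansion
$$\psi(k/b)=-\frac1{2b}+\sum_{m=1}^{b-1}\frac{e^{2\pi\mathrm imk/b}}{b(e^{-2\pi\mathrm im/b}-1)}.$$
Its $m$th coefficient has modulus at most $1/\{4\min(m,b-m)\}$. Replace $k$ by $ka$ and use (S.5) to obtain (S.4) for $R(r)$. The left limit follows in the same way, since $\psi(x-)=-\psi(-x)$. ∎

The next bound uses the classical division into blocks between continued fraction denominators, also used by Johnstone and Raimondo (2004).

**Lemma 4.** *If $\theta_0$ is irrational and $M\ge1$, then*
$$\sum_{m=1}^M\frac1m\Big(\frac h{\|m\theta_0\|}\Big)^{1+\delta}\le\frac{Ch}{\min_{m\le M}m\|m\theta_0\|}\Big(\frac h{\min_{m\le M}\|m\theta_0\|}\Big)^\delta.$$

*Proof.* Let $1=q_0<q_1<\cdots$ be the integers at which $\|m\theta_0\|$ reaches a new minimum, and put $d_i=\|q_i\theta_0\|$. The $q_i$ are the distinct denominators of the convergents of $\theta_0$, and the continued fraction recursion gives $d_i\ge d_{i+1}+d_{i+2}\ge2d_{i+2}$ (Khinchin, 1964).

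The points $m\theta_0$, $0\le m<q_{i+1}$, are $d_i$-separated modulo one. The block $q_i\le m<q_{i+1}$ therefore contributes at most
$$\frac2{q_i}\sum_{j\ge1}\Big(\frac h{jd_i}\Big)^{1+\delta}\le\frac{Ch}{q_id_i}\Big(\frac h{d_i}\Big)^\delta.$$
Sum over the blocks with $q_i\le M$, using the geometric decay of $d_i$. ∎

### S2. Proof of Theorem 1

In this proof, write $s(\beta,\beta_0)$ for $s(e^\beta)$, and $\partial_1,\partial_2$ for derivatives in the two arguments. Constants may depend on $h$ until the last paragraph.

By Lemma 2, $s$ is strictly increasing in $\beta$. It has a negative limit at $-\infty$ and a positive limit at $+\infty$. Hence there is a unique $B=B_h(\beta_0)$ with $s(B-,\beta_0)\le0\le s(B,\beta_0)$. Hoeffding's inequality, (3.3) and the Borel–Cantelli lemma give $\hat\beta\to B$ almost surely.

Let $\Psi_\beta(x)$ be the mean of a summand in (3.2), given $\log T_j=x$. It does not depend on $\beta_0$, and it is nonincreasing in $x$ and nondecreasing in $\beta$. Its limit is $-1$ as $x\to\infty$, and is at least $P(e^\beta U_i\ge h)>0$ as $x\to-\infty$. Since $g'$ is integrable,
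$$s=\int\Psi_\beta(x)g(x-\beta_0)\,dx,\qquad\partial_2s=-\int\Psi_\beta(x)g'(x-\beta_0)\,dx=\int g(x-\beta_0)\,d\Psi_\beta(x).\tag{S.6}$$
For $\beta$ in a compact set, $\Psi_\beta$ drops by at least $1/2$ over a fixed bounded interval. Thus $-C\le\partial_2s\le-c$ on compact sets. The same statements hold with $\beta-$ in place of $\beta$.

It follows that $s(\beta-,\cdot)$ and $s(\beta,\cdot)$ have unique zeros $\chi_-(\beta)\le\chi(\beta)$, and that
$$B_h^{-1}\{\beta\}=[\chi_-(\beta),\chi(\beta)].$$
By Lemmas 1 and 2, the endpoints differ exactly when $e^\beta$ is rational. The map $B_h$ is nondecreasing and onto, hence continuous. The exponential bound follows from (S.1). On any open interval, $B_h$ is either constant or takes the value $\log r$ for some rational $r$. In both cases the interval meets $\mathcal L_h$. This proves (a).

For (b), the Stieltjes measure $d\chi$ is the image of Lebesgue measure under $B_h$, and its atoms are the plateau lengths. Let $\nu$ put mass $b^{-4}$ at each point $\log(a/b)$. This measure is finite on compact sets. For $\beta<\beta_1$ in a compact set, Lemmas 1 and 2 give
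$$c\{\chi(\beta_1)-\chi(\beta)\}\le s(\beta_1,\chi(\beta))-s(\beta,\chi(\beta))\le C(\beta_1-\beta)+C\nu(\beta,\beta_1].$$
Therefore $d\chi$ has no singular continuous part.

Put $s^\circ=s-\kappa s_{cc}$. At almost every $\beta$, the singular measure $\nu$ has derivative zero. At such a point, the preceding bound gives $\chi(\beta_1)-\chi(\beta)=O(|\beta_1-\beta|)$. Also, the increment of $s_{cc}$ between $\beta$ and $\beta_1$ is $o(|\beta_1-\beta|)$, locally uniformly in $\beta_0$. Expanding $0=s(\beta_1,\chi(\beta_1))-s(\beta,\chi(\beta))$ one argument at a time yields $\chi'(\beta)=\partial_1s^\circ/|\partial_2s|$. For a compact interval $\mathcal I$, we conclude that
$$|\mathcal I\setminus\mathcal L_h|=\int_{B_h(\mathcal I)}\frac{\partial_1s^\circ(\beta,\chi(\beta))}{|\partial_2s(\beta,\chi(\beta))|}\,d\beta.\tag{S.7}$$
If $\kappa=1$, then $s^\circ=0$ and the integral vanishes.

Now let $h\to0$. Then $s\to s_{ee}$, which has the sign of $\beta-\beta_0$. Hence the monotone functions $B_h$ and $\chi$ tend to the identity locally uniformly. If $\beta$ and $\beta_0$ both tend to $\beta^*$, then $\Psi_\beta(x)\to1-2G(x-\beta^*)$, so (S.6) gives $\partial_2s\to-A$. Lemma 1 gives $\partial_1s^\circ\to(1-\kappa)A$. The integrand in (S.7) thus tends to $1-\kappa$ locally uniformly, which proves (b). ∎

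### S3. Proof of Theorem 2

Put $\xi_n=n^{1/2}h_n^2$ and $\lambda_n=h_n^*/h_n$. Condition (C3) has two consequences.

(i) If $\xi_n\to0$, then $\xi_n$ and $h_n$ are eventually nonincreasing.

(ii) If $nh_n^2\not\to0$, then $h_{n+1}\ge h_n/2$ eventually. Indeed, $nh_n^2$ is either eventually nondecreasing or has a finite positive limit.

*Sufficiency.* Suppose that $\lambda_n\to\infty$. By (3.5), $\xi_n\le\lambda_n^{-2}\to0$. Fix $z$ and let $\theta_n=\theta_0\exp(zn^{-1/2})$. By Lemma 1 and (S.2), it suffices to show that $n^{1/2}R(\theta_n)\to0$.

If $nh_n^2\to0$, use (S.3) with $M=0$. Otherwise $\theta_0$ is irrational, since $\theta_0=a/b$ would give $h_n^*\le bn^{-1/2}$. Choose $N$ such that, for all $k\ge N$, we have $\xi_{k+1}\le\xi_k$, $h_{k+1}\ge h_k/2$ and $\lambda_k>2$. We claim that, for some $c>0$,
$$m\|m\theta_0\|\ge c\,\xi_n\qquad\text{whenever }n\ge N\text{ and }\|m\theta_0\|\ge h_n.\tag{S.8}$$

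Write $d=\|m\theta_0\|$. If $d\ge h_N$, then $md\ge(h_N/\xi_N)\xi_n$. Otherwise, let $k\in(N,n]$ be the first index after $N$ with $h_k\le d$. Then $d<h_{k-1}\le2h_k<h_k^*$. The definition of $h_k^*$ now forces $mk^{-1/2}\ge h_k^*>h_k$. Hence $md\ge\xi_k\ge\xi_n$, which proves (S.8).

Fix $\Lambda>0$ and take $M=\lfloor\Lambda n^{1/2}h_n\rfloor$. Once $\lambda_n>\Lambda$, every $1\le m\le M$ has $mn^{-1/2}<h_n^*$, and therefore $\|m\theta_0\|\ge\lambda_nh_n$. Also, $m|\theta_n-\theta_0|=O(h_n)$ uniformly in these $m$. For large $n$, it follows that $\|m\theta_n\|\ge\|m\theta_0\|/2$. By (S.3), Lemma 4 and (S.8),
$$n^{1/2}|R(\theta_n)|\le\frac C\Lambda+\frac{Cn^{1/2}h_n^2}{\xi_n}\lambda_n^{-\delta}=\frac C\Lambda+C\lambda_n^{-\delta}.$$
Let $n\to\infty$ and then $\Lambda\to\infty$.

*Necessity.* Assume (3.4). Since $\kappa>0$, Lemma 1 implies that
$$n^{1/2}s_{cc}\{\theta_0\exp(zn^{-1/2})\}\to Az$$
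for every $z$. By monotonicity, the convergence is locally uniform. Write $J_n$ for the jumps at period $h_n$, and let $\mathcal I_n=(\theta_0,\theta_0\exp(n^{-1/2})]$. We obtain
$$n^{1/2}\sum_{r\in\mathcal I_n}J_n(r)\to A,\tag{S.9}$$
$$n^{1/2}\sup\{J_n(r):|r-\theta_0|\le Dn^{-1/2}\}\to0\qquad\text{for every }D>0.\tag{S.10}$$

*Step 1: fractions with large denominators carry little mass.* Distinct fractions with denominators at most $2Q$ are at least $(2Q)^{-2}$ apart. If $Q\ge n^{1/4}$, then $\mathcal I_n$ contains at most $CQ^2n^{-1/2}$ of them. Apply Lemma 2 on the ranges $2^jQ<b\le2^{j+1}Q$ and sum over $j\ge0$. This gives
$$n^{1/2}\sum_{a/b\in\mathcal I_n,\ b>Q}J_n(a/b)\le\frac{C_1}{(Qh_n)^2},\qquad(Q\ge n^{1/4}).$$
Fix $K\ge1$ with $C_1/K^2<A/2$, and put $Q_n=\max(n^{1/4},K/h_n)$. By (S.9), for large $n$ the fractions in $\mathcal I_n$ with denominators at most $Q_n$ carry a total jump of at least $An^{-1/2}/3$.

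*Step 2: $\xi_n\to0$.* Otherwise, $Q_n=O(n^{1/4})$ along a subsequence. The number of the fractions just described is then bounded, which contradicts (S.10). Thus $\xi_n\to0$, and $Q_n=K/h_n$ eventually. In particular,
$$\mathcal I_n\text{ contains a fraction with denominator at most }K/h_n\text{ for all large }n.\tag{S.11}$$

*Step 3: $\lambda_n\to\infty$.* Suppose instead that $\lambda_n\le\Lambda$ along a subsequence, where $\Lambda\ge1$. By (3.5), $nh_n^2\not\to0$, so both (i) and (ii) apply. For $n$ in the subsequence there is a fraction $a/b$ with
$$b\le\Lambda n^{1/2}h_n,\qquad|b\theta_0-a|\le\Lambda h_n;$$
reducing the fraction preserves both bounds.

Let $k$ be the largest index with $h_k\ge4K\Lambda h_n$. Then $k\to\infty$, and eventually $k<n$ and $h_k\le8K\Lambda h_n$. Since $\xi_n\le\xi_k$,
$$|b\theta_0-a|\le\frac{h_k}{4K},\qquad b\le\frac{\Lambda\xi_n}{h_n}\le\frac{C\xi_k}{h_k}=Ck^{1/2}h_k.$$
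In particular, $a/b\to\theta_0$ and $bh_k\to0$. Lemma 2 gives $k^{1/2}J_k(a/b)\ge c$. By (S.10), we must have $k^{1/2}|a/b-\theta_0|\to\infty$.

For large $k$, it follows that $a/b\notin\mathcal I_k$, and every fraction $a'/b'\in\mathcal I_k$ satisfies
$$\frac1{bb'}\le\Big|\frac{a'}{b'}-\frac ab\Big|\le2\Big|\theta_0-\frac ab\Big|\le\frac{h_k}{2Kb}.$$
Hence $b'\ge2K/h_k$, contrary to (S.11). ∎

### S4. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Call $b$ a *record* if $b\|b\theta_0\|<m\|m\theta_0\|$ for all $1\le m<b$. For a record, write $d=\|b\theta_0\|=|b\theta_0-a|$ and $r=a/b$. The record property makes $a/b$ reduced. By hypothesis there are infinitely many records, and $bd\to0$ along them.

We first show that $r$ captures the estimator when $Kd\le h\le2Kd$, for a large fixed $K$. For $1\le m\le b/2$ and large records,
$$\|mr\|\ge1/b,\qquad m|r-\theta_0|\le d\le1/(2b).$$
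Thus $\|m\theta_0\|\ge1/(2b)$ and $\|mr\|\ge\|m\theta_0\|/2$. By Lemma 4 and the record property, the right side of (S.4) is at most
$$\frac{Ch^2}{bd}(bh)^\delta=o(h/b).$$
Also, $h^2=o(h/b)$. By Lemma 1(a), each of $|s_{ee}(r)|$, $|s_{ec}(r)|$ and $|s_{ce}(r)|$ is at most $Cd/b\le Ch/(Kb)$, with $C$ independent of $K$. Since (S.2) is uniform, it also holds for left limits. Therefore
$$\pm s(r\pm)\ge\frac hb\{\kappa Z_r(0)-C/K-o(1)\}\ge ch/b,\tag{S.12}$$
once $K$ is fixed large enough and $b$ is a large record.

By hypothesis and (3.5), $nh_n^2$ is unbounded, so it is eventually nondecreasing. Let $k=k(b)$ be the largest index with $h_k\ge Kd$. Then $k\to\infty$, and (ii) gives $h_k\le2Kd$ for large records. Hence $|r-\theta_0|$ has the same order as $h_k/b$. By (S.1) and (S.12), both conclusions follow if $k^{1/2}h_k/b$ is unbounded over the records. Note that
$$\frac{k^{1/2}h_k}b\ge\frac{\xi_k}{2Kbd}.\tag{S.13}$$

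If $\xi_n$ is eventually nondecreasing, the right side tends to infinity. Otherwise, $\xi_n$ is eventually nonincreasing. Take a subsequence with $\lambda_n\to0$, let $m$ attain the minimum defining $h_n^*$, and let $b$ be the last record not exceeding $m$. Then
$$bd\le m\|m\theta_0\|\le\lambda_n^2\xi_n\to0,$$
so $b\to\infty$. If $k\le n$, the right side of (S.13) is at least $1/(2K\lambda_n^2)$. If $k>n$, its left side is at least $n^{1/2}h_n/m\ge1/\lambda_n$. Both bounds diverge. ∎

*Proof of Corollary 1.* If $\theta_0=a/b$, then $n^{-1/2}\le h_n^*\le bn^{-1/2}$, which gives (a).

Suppose that $\|b\theta_0\|\ge cb^{1-\mu'}$ for all $b$. Splitting at $b=n^{1/(2\mu')}$ shows that $h_n^*\ge cn^{-(1-1/\mu')/2}$. With $\mu'=2$ and (3.5), this gives (b). With $\mu'>\mu$, it gives the first part of (c); for $\mu=\infty$, use (3.5). If $1<\mu'<\mu$, infinitely many $b$ satisfy $\|b\theta_0\|<b^{1-\mu'}$. At $n=\lceil b^{2\mu'}\rceil$, we then have $h_n^*\le Cn^{-(1-1/\mu')/2}$. This gives the second part of (c).

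For (d), we use Khinchin's theorem (Khinchin, 1964). For positive, continuous and nondecreasing $\ell$, it states that $b\|b\theta_0\|<1/\ell(b)$ has infinitely many solutions for almost every $\theta_0$ if $\sum1/\{b\ell(b)\}$ diverges, and for almost no $\theta_0$ if the series converges.

If $\alpha>1/2$, choose $t\in(1,2\alpha)$. For almost every $\theta_0$, there is $c>0$ with $b\|b\theta_0\|\ge c(\log2b)^{-t}$ for all $b$. By (3.5), any $b$ attaining $h_n^*$ is at most $n^{1/4}$. Hence
$$(h_n^*)^2\ge n^{-1/2}b\|b\theta_0\|\ge cn^{-1/2}(\log n)^{-t},$$
and Theorem 2 applies.

If $\alpha\le1/2$, take $\ell(b)=\log b\,\log\log b$ for large $b$. Almost every $\theta_0$ is irrational and has infinitely many solutions, so it is not badly approximable. For each solution, put $n=\lceil b^4\ell(b)^2\rceil$. Then
$$h_n^*\le\frac1{b\ell(b)}\le Cn^{-1/4}\ell(b)^{-1/2}=o(h_n),$$
and Theorem 3 applies. ∎

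### S5. Proofs of Theorems 4 and 5 and Proposition 1

*Proof of Theorem 4.* Write $\theta_n=r\exp(zn^{-1/2})=(a+y_nh_n)/b$, so that $y_n\to y=az/\tau$. The weights $w_{\theta_n}$ converge locally uniformly to $f^2/r$ and are bounded by $C(1+t)^{-4}$.

Split the sum defining $R(\theta_n)$ according to the residue $j$ of $ka$ modulo $b$. Each part is a Riemann sum with mesh $bh_n$, so dominated convergence gives
$$\frac{R(\theta_n)}{h_n}\to\frac1{br}\int_0^\infty f^2(t)\sum_{j=0}^{b-1}\psi\Big(\frac{j+yt}b\Big)dt=\frac1a\int_0^\infty f^2(t)\psi(yt)\,dt.$$
If $z\ne0$, the discontinuities of $\psi$ affect only a null set of $t$. If $z=0$, then $y_n=0$ and the factor $\psi$ is constant on each residue class. The last equality is Hermite's identity $\sum_{j=0}^{b-1}\psi\{(j+x)/b\}=\psi(x)$.

By Lemma 1(a) and (S.2),
$$n^{1/2}s(\theta_n)\to A(z-\zeta)-\frac{2\kappa\tau}a\int_0^\infty f^2(t)\psi(azt/\tau)\,dt=H(z)-A\zeta,$$
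where we used $A=2\int tf^2$. Apply Lemma 1(b). ∎

*Proof of Theorem 5.* Let $T_i^*$ and $T_j^*$ be drawn independently and uniformly from their brackets. For a censored pair, the new summand in (3.2) is $2P(T_j^*\le\theta T_i^*\mid\text{data})-1$. It is bounded and nondecreasing in $\theta$, and it agrees with the old summand when the rescaled brackets are separated. Hence (3.3) and Lemma 1(b) remain valid for $\tilde\beta$.

In arm $x$, the distribution function $\bar F_x$ of $T^*$ is the linear interpolant of $F_x$ on the grid. Its density is bounded by $\sup f_x$, and $\int|\bar F_x-F_x|\le h^2\int|f_x'|$. Integration by parts gives
$$P(T_j^*\le\theta T_i^*)-P(T_j\le\theta T_i)=\int(\bar F_1-F_1)(\theta t)\,d\bar F_0(t)-\int(\bar F_0-F_0)(t)\,\theta f_1(\theta t)\,dt=O(h^2).$$
Thus $s_{cc}$ is replaced by $s_{ee}+O(h^2)$, uniformly on compact sets. As $n^{1/2}h_n^2\to0$, Lemma 1 yields the normal limit along every convergent sequence of true values. This implies the stated uniformity. ∎

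*Proof of Proposition 1.* The derivative of $n^{-2}L_n$ at zero in a unit direction $z$ is
$$n^{-2}\sum_{i,j}\big[z'(X_i-X_j)I(V_i<U_j)+\{z'(X_i-X_j)\}_+I(V_i=U_j)\big].$$
The summands are bounded and uniformly Lipschitz in $z$. By the strong law for $U$-statistics, this derivative converges almost surely, uniformly in $z$, to the mean of a summand with $i\ne j$.

When $\beta_0=0$, $(U,V)$ is independent of $X$, so the first term has mean zero. The second has mean at least some $c>0$ for all unit $z$, because $P(V_i=U_j=W_1)>0$ and the covariance of $X$ is nonsingular.

Translation is continuous in $L^1$, so the law of $(X,T,\Delta)$ is continuous in $\beta_0$ in total variation. The mean therefore remains at least $c/2$ for all unit $z$ and all $\beta_0$ near zero. Almost surely, all directional derivatives at zero are then eventually positive, and convexity makes zero the unique minimizer. ∎
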